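# Invariance, Background, and Overdetermination

Claude

*Autonomous unpublished manuscript*

Abstract

Gallow asks that a theory of token causation be model-invariant: its verdicts should survive the removal of inessential variables. I determine which theories meet this demand, for finite acyclic models whose equations are surjective and have no idle arguments. They are exactly the theories whose verdicts depend only upon a structure I call the *core*. Two consequences follow. First, suppose an invariant theory requires that a cause *could* be joined to its effect by chains of local dependence, under some setting of the background. Then it must require that the cause *is* so joined. Second, if an invariant theory covers all two-valued models and counts a symmetric overdeterminer as a cause, then it also counts a failed preventer as a cause of what it failed to prevent. For theories confined to networks of threshold neurons, the classification acquires exactly one further ingredient, the signs of the connections. There I construct an invariant theory which accepts the overdeterminer and rejects the failed preventer.

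Two neurons fire, either of which would have sufficed to make a third fire. Did each cause the third to fire, or did they only cause it together? Most theories in the causal modeling tradition are built to say that each did. Mackie (1965) and Lewis (1986) thought that ordinary judgment leaves the matter open.[1] Gallow (2018, §7) agrees. His theory makes the pair a joint cause, and he leaves it to the reader whether the members of a joint cause should be called causes too.

The distinguishing feature of Gallow's theory is meant to be its *model-invariance*. Its verdict on whether $C$ caused $E$ is not to change when an inessential variable is taken out of the model. He argues that his theory has this property, and reports that its rivals lack it.[2] But this does not tell us what the property commits us to. Could the rivals be repaired? Is the reader really free to count each overdeterminer as a cause? In general, what is a model-invariant theory able to notice about a model?

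Below, I answer the last question, for the finite acyclic models described in §1, and use the answer to address the other two. An invariant theory can notice a model's core and nothing else, and it may treat the core in any way it likes (§2). So it can gain nothing by asking whether the effect would have depended upon the cause against some other background (§3). If it covers all two-valued models, it must treat an overdeterminer just as it treats a failed preventer. Given two weak assumptions, Gallow's joint causes are then the only possible minimal causes in the simplest cases (§4). If a theory covers only threshold networks, it has one more option, and I will show how to take it (§5).

[1] For the majority view, see Hitchcock (2001), Schaffer (2003), and Halpern & Pearl (2005).

[2] Section and figure numbers refer to Gallow (2018); a revised theory appears in Gallow (2021). In related work, Halpern (2016) shows that the Halpern–Pearl verdicts can alternate indefinitely as variables are added, and Beckers (2021) proposes an account of when models with different variables are equivalent. Neither classifies the theories which respect Gallow's removals. Gallow (2022) gives a theory whose causal claims are never retracted when variables are added. That one-way guarantee is weaker than the invariance studied here.

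## 1 Models and Removals

A *model* has finitely many variables, arranged in a directed acyclic graph. Each variable has a finite range of at least two values, each marked as default or deviant. A variable without parents is *exogenous*, and is assigned a value. Any other variable $V$ is *endogenous*, and has an equation $V := \phi_V(\mathbf{PA}(V))$. Solving the equations gives every variable its *actual value*. To *intervene* on some variables is to make them exogenous and assign them values.

Say that a parent *matters* to an equation iff changing it alone changes the output, for some values of the other parents. An equation is *tight* iff it is surjective and every parent matters. I assume that the equations of a model are tight.

There are two ways to remove a variable.

> Inessential Variables
>
> (a) To remove an exogenous variable, replace it with its actual value in every equation. Any variable left without parents becomes exogenous and keeps its actual value. The removed variable is *inessential* iff the remaining equations are tight, as functions of all the remaining parents.
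>
> (b) An endogenous variable $V$ is *inessential* iff it has exactly one parent $P$ and at most one child, and $P$ is not also a parent of that child. To remove $V$, delete it and substitute $\phi_V(P)$ for it in the child's equation.

Since $\phi_V$ is surjective, removals of the second kind also leave tight equations behind.[3]

A *case* is a model together with a non-empty set of variables $\mathbf{C}$ and a further variable $E$. Call $E$ and the members of $\mathbf{C}$ the *relata*. A *theory* says of each case whether the actual values of $\mathbf{C}$ caused the actual value of $E$. I assume that it pays no attention to the names of variables.

**Invariance** A theory is *invariant* iff its verdict on a case never changes when an inessential variable, other than a relatum, is removed.

A theory might not aspire to cover every model. I will consider three *domains*: all models, the two-valued models, and the *threshold models*. A threshold model is a two-valued model in which every equation has the form

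$$V := [\,w_1P_1 + \dots + w_nP_n + b > 0\,]$$

where the brackets return 1 if the inequality holds and 0 otherwise. Networks of two-state neurons with the usual stimulatory and inhibitory connections are threshold models, and so are weighted votes. Each edge in a threshold model has a *sign*, the sign of its weight. Because every parent matters, this sign does not depend upon the choice of weights.

Each domain is closed under interventions and inessential removals. A theory confined to a domain need only be invariant within it.

[3] In (a), Gallow (2018) asks only for surjectivity. (As I recall, the 2021 version also asks that every remaining parent matter.) My test licenses fewer removals. So a theory invariant in his sense is invariant in mine, and every limitation proved below applies to it. When I claim that a theory *is* invariant, I mean the sense defined in the text.

## 2 Cores

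Say that two cases are *linked* iff we can pass from one to the other, within the domain, by renaming variables and by removing or adding inessential non-relata. An invariant theory is just one which treats linked cases alike. Gallow links several pairs of cases by reducing them to a common model. But two cases are also linked when a common model reduces to them, and this has much wider consequences.

Call the relata and their descendants the *foreground* of a case, and call the other variables the *background*. For each foreground variable $V$, let its *frozen equation*, $f_V$, be the result of replacing its background parents with their actual values. (If $V$ has no foreground parents, $f_V$ is just its actual value.) A frozen equation need not be tight.

> Diagram
>
> The *diagram* of a case consists of the foreground variables, with their ranges and defaults and with $\mathbf{C}$ and $E$ marked; all the edges between them; and their frozen equations. When the domain is the threshold models, it also includes the signs of those edges.

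Next, we discard the variables which merely pass a signal along. This may leave several edges between the same two variables. So let a diagram have parallel edges, and think of $f_V$ as having one argument place for each edge into $V$.

> Core
>
> A *conduit* in a diagram is a non-relatum $V$ with exactly one incoming edge $P \to V$, at most one outgoing edge, and a surjective frozen equation. To *smooth* $V$, delete it and its edges. If it had an edge to $Y$, draw a new edge $P \to Y$, and substitute $f_V$ into the corresponding argument place of $f_Y$. The new edge is distinct from any other edge from $P$ to $Y$. If edges have signs, its sign is the product of the two it replaces.
>
> The *core* of a case is the result of smoothing its diagram until no conduit remains.

The order of smoothing makes no difference.[4] For an illustration, take Gallow's case of preemption (his figure 1), in which $A = C = 1$ and

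$$B := A \wedge \neg C \qquad D := C \qquad E := B \vee D$$

When we ask whether $C$ caused $E$, $A$ is background, and $B$ and $D$ are conduits. The core has just the variables $C$ and $E$, joined by two edges, with $f_E(x, y) = \neg x \vee y$.

In each of the three domains, two cases are linked if and only if they have the same core. So *the invariant theories are exactly those whose verdicts depend only upon the core*. (See **Proposition 1** in the appendix.)

The notable half of this result is that the core leaves nothing out. We were only allowed to remove *inessential* background variables, yet the core ignores the essential ones too. The reason is that an essential variable can be made inessential by adding other variables first, and these can themselves be inessential when they are added.

Likewise, the core ignores conduits which we were not allowed to remove. In the short circuit $D := C$, $E := C \wedge \neg D$, the variable $D$ is essential. Gallow (fn. 26) leaves open whether an invariant theory's verdict on $C$ and $E$ could turn upon which value of $D$ is default. It could not, since $D$ is a conduit.

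[4] Smoothing adapts the graph theorist's suppression of vertices of degree two. The idea of letting a variable pass different values along different edges is familiar from Pearl's (2001) path-specific effects.

## 3 Contingencies

A familiar strategy for handling causation without dependence is to look for dependence under a contingency. The effect does not depend upon the cause, but it would have, had other things been different. Let us see how much of this strategy is compatible with invariance.

Begin with a very generous relation, which combines Lewis's (1973) chains of dependence with Gallow's local and joint dependence.

> Reach
>
> Take the variables in causal order. Each member of $\mathbf{C}$ is *reached*. Any other variable is *reached* iff some change in the values of its reached parents, with its other parents held at their actual values, would change the output of its equation. $\mathbf{C}$ *reaches* $E$ iff $E$ is reached.

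Reach is invariant. And if $E$ *depends* upon $\mathbf{C}$, in the sense that some intervention on $\mathbf{C}$ changes $E$, then $\mathbf{C}$ reaches $E$. (See **Lemma 3**.) A preempting cause reaches its effect. So do switches and short circuits, which is why I do not offer reach as a theory of causation.

Generous as it is, reach omits overdeterminers. If $E := B \vee C$ and $B = C = 1$, then $C$ does not reach $E$. It only would have, had $B$ been 0. So a friend of overdeterminers will not demand reach. They might demand this much.

**Potential** If $\mathbf{C}$ caused $E$, then there is some intervention on background variables, perhaps the empty one, under which $\mathbf{C}$ reaches $E$.

This principle places no limit on how remote or abnormal the contingency may be. It does not even require the relata to keep their values. It excludes only those candidates which fail to reach the effect however the background is set.

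Nonetheless, in each of the three domains, an invariant theory which satisfies **Potential** must say that causes *actually* reach their effects. So there is a most liberal invariant theory satisfying **Potential**, and it is reach. More generally, take any invariant condition which entails reach, and weaken it so that it need only hold under some intervention on the background. An invariant theory which respects the weakened condition respects the original. (See **Proposition 2**.)

The explanation is that every case is linked to one in which the cause's outgoing connections work only against the actual background. There, varying the background can reveal nothing. An invariant theory cannot tell that it is not looking at such a case.

Gallow arrives at chains of local dependence by working through examples. We can now see that, given **Potential**, any invariant theory must require such chains. The choices which remain concern which of them to count.

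## 4 Overdeterminers

**Potential** concerns only interventions on the background, while some theories also allow contingencies downstream of the cause. But the trouble for overdeterminers does not depend upon **Potential**. Consider four cases. In each, we ask whether $C = 1$ caused $E = 1$; and 1 is deviant and 0 default for every variable.

| Case | Equations | Exogenous values |
|---|---|---|
| *Overdeterminer* | $E := B \vee C$ | $B = C = 1$ |
| *Loader* | $E := A \vee (C \wedge D)$ | $A = C = 1$, $D = 0$ |
| *Idler* | $D := A \wedge C$, $\;E := A \vee D$ | $A = C = 1$ |
| *Failed Preventer* | $E := A \vee \neg C$ | $A = C = 1$ |

*Loader* is due to Hopkins & Pearl (2003). $C$ loads $D$'s gun, $D$ does not shoot, and $A$ shoots the prisoner. It is a standard example of something which is not a cause. In *Idler*, $E$ takes the value of $A$ no matter what $C$ does. In *Failed Preventer*, the only difference $C = 1$ could ever make to $E = 1$ is to prevent it.

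An invariant theory on any of our domains gives the first three cases the same verdict. If it covers all two-valued models, it gives all four the same verdict. (See **Proposition 3**.)

This is easy to miss, because *Overdeterminer* contains nothing we may remove. But consider the following.

> Shareholders
>
> Ada holds three shares, Bea and Carl hold two each, and Dov holds one. A motion needs the support of five shares. Ada, Bea, and Carl support it, Dov does not, and it passes.

The equation is $E := [\,3A + 2B + 2C + D \geq 5\,]$. Bea's vote is inessential, and removing it leaves $E := A \vee (C \wedge D)$, which is *Loader*. Dov's vote is also inessential. Removing it instead leaves $E := A \wedge (B \vee C)$. Now Ada's vote is inessential, and removing it leaves $E := B \vee C$, which is *Overdeterminer*. Whatever an invariant theory says about Carl, it must say about both the loader and the overdeterminer.

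One model likewise suffices for the failed preventer. Let $A = B = C = 1$ and

$$E := (A \wedge (B \vee C)) \vee (\neg A \wedge \neg C) \tag{1}$$

Both $A$ and $B$ are inessential. Removing $A$ leaves *Overdeterminer*, and removing $B$ leaves *Failed Preventer*.

So no theory covering all two-valued models can be made invariant while it accepts the overdeterminer and rejects the failed preventer. This applies to the option Gallow offers his reader. On his theory, $C$ is a member of a joint cause in *Overdeterminer*. It is a member of none in *Failed Preventer*, where changing $C$, with or without $A$, leaves $E$ alone. A reader who counts the members of joint causes as causes has therefore given up invariance.[5]

In the simplest cases, Gallow's own preference is the only option. Call a model *simple* iff it is two-valued, $E$ is its only endogenous variable, all the other variables are parents of $E$, and every variable has a deviant actual value and a default alternative. Suppose that an invariant theory satisfies **Potential**, and that it never leaves $E$ uncaused in a simple model. Then, in simple models, its minimal causes are exactly the minimal sets upon which $E$ depends. (See **Proposition 4**.) If a motion needs two votes out of five and gets all five, its minimal causes are the sets of four votes. No pair of votes is a cause, though every pair is sufficient.

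[5] The argument does not assume that verdicts are 'yes' or 'no'. An invariant *degree* of causation, defined on all two-valued models, must also be the same in all four cases. Contrast the degree of responsibility of Chockler & Halpern (2004).

## 5 Support

Equation (1) is not a threshold equation, since $C$ promotes $E$ in some circumstances and inhibits it in others. A theory confined to threshold models never meets such an equation. According to **Proposition 1**, it can notice exactly one more thing, the signs of the edges in the core. This is enough for a theory of individual overdeterminers.

Say that an edge $X \to Y$ is *supportive* iff it is positive and $X$ and $Y$ have the same actual value, or it is negative and they have different actual values. Then $X$ pushed $Y$ in the direction it actually went, whether or not the push was needed. Call a variable *deviant* iff its actual value is deviant and its other value is default. A *detour* from a directed path is a second directed path which joins two of its variables and shares no edge with it.

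> Supportive Causation
>
> In a threshold model, $C$ is a *supportive cause* of $E$ iff there is a directed path from $C$ to $E$ such that:
>
> (a) every edge on the path is supportive;
>
> (b) $C$ and $E$ are deviant; and
>
> (c) both ends of every detour from the path are deviant.[6]

Supportive causation is invariant on threshold models. It also includes Gallow's relation of production, which holds when there is a path of deviant variables each of which locally depends upon its predecessor. (See **Proposition 5**.)

It handles the standard examples as we would hope. In the case of preemption from §2, $C \to D \to E$ meets all three conditions. The backup $A$ is not a cause, since its only edge, $A \to B$, is not supportive. Double prevention counts as causation, since both of its negative edges are supportive. Clause (b) excludes the short circuit. Clause (c) excludes the switch in Gallow's figure 10, where each path from $C$ to $E$ has a detour beginning at the dormant neuron $F$. Finally, $B$ and $C$ are each supportive causes in *Overdeterminer*, while $C$ is not one in *Failed Preventer*.

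The theory has two costs. It counts $C$ as a cause in *Loader* and *Idler*, and so it violates **Potential**. And it cannot be extended invariantly even to the single model (1). But §4 shows that every invariant theory on threshold models which accepts the overdeterminer and rejects the failed preventer has both of these costs. Someone who wants invariance together with those two verdicts can have them on threshold models, on these terms. They cannot have them on all two-valued models.

[6] Clauses (b) and (c) are adapted from Gallow's definition of a causal path, without his restriction to 'active' detours. The thought behind (a), that a vote on the winning side contributes even when it is not needed, is found in Goldman (1999).

## A Proofs

(Throughout, one of the three domains is fixed. Diagrams and cores carry signs just when it is the threshold domain, and they are compared up to the names of variables and edges.)

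**Lemma 1.** *(a) The core of a diagram does not depend upon the order of smoothing. (b) Removing an inessential non-relatum either leaves the diagram of a case unchanged or smooths one of its conduits.*

*Proof.* For (a), we use the standard argument of Newman (1942). Let $V$ and $W$ be distinct conduits. If no edge joins them, smoothing one leaves the other a conduit, and the two operations affect different argument places, so they commute. Suppose instead that $P \to V \to W$. Smoothing $V$ leaves $W$ a conduit, since $f_W \circ f_V$ is surjective, and smoothing $W$ leaves $V$ a conduit. In either order, both variables are deleted; and if $W$ had a child $Y$, we get one new edge $P \to Y$, with $f_W \circ f_V$ substituted into $f_Y$, and with the same sign.

Now induct on the number of variables. Two complete sequences of smoothings which begin with the same conduit end alike, by the inductive hypothesis. If one begins with $V$ and the other with $W$, then, by the inductive hypothesis, each ends in the core of the diagram in which both have been smoothed.

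For (b), removing a background variable changes no actual value, no path out of a relatum, no frozen equation, and no sign of a foreground edge. So it leaves the diagram unchanged. Every exogenous non-relatum is in the background. If an inessential endogenous non-relatum $V$ is in the foreground, then so are its only parent and its child, if it has one. Hence $f_V = \phi_V$, which is surjective. So $V$ is a conduit, and its removal smooths it. □

**Lemma 2.** *Two cases with the same diagram are linked.*

*Proof.* Suppose first that the domain is all models or the two-valued models. Take a case with model $\mathcal{M}$. For each variable $V$, with actual value $v$, add an exogenous variable $Z_V$ with the same range, defaults, and actual value.[7] Give $V$ the equation

$$V := \begin{cases} \phi_V(\mathbf{PA}(V)) & \text{if } Z_V = v \\ Z_V & \text{if } Z_V \neq v \text{ and every old parent has its actual value} \\ v & \text{otherwise} \end{cases} \tag{2}$$

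(If $V$ was exogenous, read $\phi_V$ as the constant $v$.) Call the result $\mathcal{M}^+$. No actual value has changed. Moreover:

($\ast$) Each new equation is tight, and remains tight when any set of old parents is replaced with their actual values.

For when the remaining old parents have their actual values, (2) returns $Z_V$. So it is surjective and $Z_V$ matters. And when $Z_V \neq v$, moving any one remaining old parent off its actual value changes the output from $Z_V$ to $v$. So each of them matters.

Removing $Z_V$ restores $V$'s old equation, or makes $V$ exogenous again. So the $Z_V$ may be removed one at a time, and $\mathcal{M}^+$ is linked to $\mathcal{M}$.

Alternatively, start from $\mathcal{M}^+$ and take the background variables of $\mathcal{M}$ in causal order. The parents of a background variable are background variables. So, when $V$'s turn comes, its old parents are gone. Remove $Z_V$, which makes $V$ exogenous and affects no other equation. Then remove $V$, which is inessential by ($\ast$). At the end, we have just the foreground variables and their $Z_V$. Their equations are given by (2), with $f_V$ in place of $\phi_V$ and the foreground parents in place of the old parents. This model is determined by the diagram. So any two cases with that diagram are linked to it.

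Suppose now that the domain is the threshold models. Equation (2) need not be a threshold equation, so we need another construction. For each variable $V$ of $\mathcal{M}$, choose an affine function $\Lambda_V$ of its parents which is never zero on their possible values, and for which $\phi_V = [\Lambda_V > 0]$. (Zeros can be avoided by lowering the constant term slightly. For exogenous $V$, use a non-zero constant.) Let $s_V$ be the actual value of $\Lambda_V$, and let $\sigma_V = \pm 1$ be its sign. Take any $\eta > 0$ smaller than the absolute value of every parent's weight. Add two exogenous variables $Z_V$ and $Z'_V$, each with actual value 0 and with $V$'s defaults, and put $V := [\Lambda_V^+ > 0]$, where

$$\Lambda_V^+ = \Lambda_V - (s_V + \sigma_V\eta)\,Z_V + 2\sigma_V\eta\,Z'_V \tag{3}$$

Let the old parents have their actual values. As $(Z_V, Z'_V)$ runs through $(0,0)$, $(1,0)$, $(1,1)$, the total $\Lambda_V^+$ runs through $s_V$, $-\sigma_V\eta$, $\sigma_V\eta$. Its sign changes at each step, so the equation is surjective and both new parents matter. Changing one old parent shifts the total by more than $\eta$, and so reverses the sign of one of the two totals $\pm\eta$. Thus ($\ast$) holds again.

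Removing $Z'_V$ leaves a tight equation when all of $V$'s old parents are present, since they matter at $Z_V = 0$, and $Z_V$ matters at their actual values. It also leaves a tight equation when none are present. So both of the earlier reductions go through, if we remove $Z'_V$ just before $Z_V$.

Let $\ell_V$ be $\Lambda_V$ with the background frozen, and let $\ell$ be the family of these functions for foreground $V$. Say that $\ell$ *fits* a case iff it arises in this way from some choice of the $\Lambda_V$ for that case. The second reduction ends in a model $\mathcal{N}(\ell, \eta)$, whose equations are given by (3) with $\ell_V$ in place of $\Lambda_V$. It is determined by the diagram, $\ell$, and $\eta$. Choosing $\eta$ small enough for two cases at once, we obtain:

($\ast\ast$) If two cases have the same diagram, and one family $\ell$ fits both, then they are linked.

It remains to compare different families. Fix the diagram. Let $\Omega$ be the set of all families $\ell$ of affine functions of the foreground parents such that $\ell_V$ is positive wherever $f_V = 1$, negative wherever $f_V = 0$, and gives each parent a non-zero weight with the sign of its edge. Every family which fits a case with this diagram is in $\Omega$. Since $\Omega$ is defined by strict linear inequalities on the coefficients, it is convex, and hence connected.

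Take any $\ell \in \Omega$. Choose $\eta > 0$ below the absolute values of its weights, and such that none of the functions (3) built from $\ell$ is ever zero. The second requirement excludes only finitely many $\eta$. For at $Z_V = Z'_V = 0$ the total is $\ell_V \neq 0$, and at the other three settings $\eta$ appears with a non-zero coefficient. By the argument for ($\ast$), $\mathcal{N}(\ell, \eta)$ is a threshold model, and it has the given diagram.

Every $\ell'$ sufficiently close to $\ell$ fits this same model. For if we keep the weights of $Z_V$ and $Z'_V$ and replace $\ell_V$ with $\ell'_V$, none of the finitely many totals changes sign. So every member of $\Omega$ fits some case with the given diagram. By ($\ast\ast$), it thereby determines a single class of linked cases, and we have just seen that this class is locally constant on $\Omega$. Since $\Omega$ is connected, the class is constant. □

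[7] These resemble Pearl's (1993) intervention variables, modified so that every old parent continues to matter.

**Proposition 1.** *In each of the three domains, two cases are linked iff they have the same core. Hence a theory on that domain is invariant iff its verdict depends only upon the core.*

*Proof.* Linked cases have the same core by **Lemma 1**.

For the converse, to put a *relay* on an edge $P \to Y$ is to replace it with $P \to R \to Y$. The new variable $R$ has $P$'s range and defaults, has the equation $R := P$, and takes over that argument place of $Y$'s equation. (If there are signs, $P \to R$ is positive and $R \to Y$ inherits the old sign.) In a model, this is the reverse of an inessential removal. For a diagram $\mathcal{G}$, let $\mathcal{G}^\circ$ be the result of putting a relay on every edge.

I claim that, if $\mathcal{G}$ comes from the diagram of a case by a sequence of smoothings, then that case is linked to one with diagram $\mathcal{G}^\circ$. If there are no smoothings, we need only insert the relays.

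For the inductive step, suppose we have a case with diagram $\mathcal{G}^\circ$, and let $\mathcal{H}$ come from $\mathcal{G}$ by smoothing $V$. Let $R$ be the relay on the edge into $V$, and $R'$ the relay on the edge out of $V$, if there is one. Replace the equations of $R$, $V$, and $R'$ with their frozen equations, dropping any edges into them from the background. Each is now a surjective function of one parent, so it is tight. In the threshold domain, it is the identity or negation, according to the sign of its edge. We have stayed within the domain and have not changed the diagram. So, by **Lemma 2**, the new case is linked to the old.

Now $V$ is inessential; remove it. If $R'$ exists, its only parent is now $R$, whose only child is $R'$. So $R'$ is inessential; remove it. If $R'$ does not exist, then $R$ is now childless and inessential; remove it instead. Either way, the resulting diagram is $\mathcal{H}^\circ$. This proves the claim.

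So two cases with core $\mathcal{K}$ are each linked to a case with diagram $\mathcal{K}^\circ$. By **Lemma 2**, they are linked to each other. □

**Lemma 3.** *Reach is invariant. If $E$ depends upon $\mathbf{C}$, then $\mathbf{C}$ reaches $E$.*

*Proof.* Reached variables are in the foreground, so reach is determined by the diagram. By **Lemma 1**(b), we need only consider a removal which smooths a conduit $V$, with parent $P$. Since $f_V$ is surjective, $V$ is reached iff $P$ is. If both are reached, then varying $P$ supplies the child's equation with every value of $V$. If neither is, it is supplied with $V$'s actual value. So the child, if any, is reached after the removal iff it was reached before. The same follows for all later variables.

For the second claim, intervene on $\mathbf{C}$. By induction along the causal order, every unreached variable keeps its actual value. For its unreached parents keep theirs, and then no change in its reached parents affects it. □

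**Proposition 2.** *Let $Q$ and $T$ be invariant theories on one of the three domains, and suppose that $Q$ holds only in cases where $\mathbf{C}$ reaches $E$. Suppose that, whenever $T$ holds in a case, $Q$ holds in that case after some (perhaps empty) intervention on its background. Then $Q$ holds in every case in which $T$ holds. In particular, reach is the most liberal invariant theory satisfying* **Potential**.

*Proof.* Suppose $T$ holds in a case with model $\mathcal{M}$. Put a relay on every edge leaving a member of $\mathbf{C}$. For each such relay $R$, with parent $C$, fix a value $r_0$ (let it be 0 if $R$ is two-valued). Make every background variable a parent of $R$, and put

$$R := \begin{cases} C & \text{if every background variable has the value it has in } \mathcal{M} \\ r_0 & \text{otherwise} \end{cases}$$

Call the result $\mathcal{N}$. It is acyclic, since no edge leads from the foreground to the background. The new equations are surjective and $C$ matters to them. Each background variable matters when $C \neq r_0$ and the others have their actual values. In a threshold model, each new equation is a conjunction of $C$ with variables and negated variables, so it is a threshold equation, positive in $C$. Thus $\mathcal{N}$ is in the domain.

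The frozen equation of each relay is the identity, so $\mathcal{N}$ has the same core as $\mathcal{M}$. By **Proposition 1**, $T$ holds in $\mathcal{N}$. So $Q$ holds in some model $\mathcal{N}^*$ which comes from $\mathcal{N}$ by an intervention on the background.

Suppose some background variable has different values in $\mathcal{N}^*$ and $\mathcal{M}$. Then, in $\mathcal{N}^*$, every relay has a constant frozen equation, so no relay is reached. But the relays are the only children of members of $\mathbf{C}$. So nothing outside $\mathbf{C}$ is reached, contrary to the fact that $Q$ holds in $\mathcal{N}^*$.

Hence every background variable keeps its value, and $\mathcal{N}^*$ has the same diagram as $\mathcal{N}$. By **Proposition 1**, $Q$ holds in $\mathcal{N}$, and so in $\mathcal{M}$.

For the last claim, let $Q$ be reach. It is invariant by **Lemma 3**, and it satisfies **Potential** by way of the empty intervention. □

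**Proposition 3.** *An invariant theory on any of the three domains gives the same verdict on Overdeterminer, Loader, and Idler. An invariant theory on all models, or on the two-valued models, gives that verdict on Failed Preventer as well.*

*Proof.* All four are threshold models; the equation in *Loader* is $E := [\,2A + C + D > 3/2\,]$. In every case but *Idler*, the diagram consists of $C$ and $E$, one edge $C \to E$, and frozen equations which are constantly 1. In *Idler*, $D$ is a conduit, and smoothing it gives the same diagram. So the four cores agree apart from signs. The edge is positive in the first three. Now apply **Proposition 1**. □

**Proposition 4.** *Suppose an invariant theory on one of the three domains satisfies* **Potential***, and says that $E$ has some cause in every simple model in that domain. Then, in each such model, the inclusion-minimal causes of $E$ are exactly the inclusion-minimal sets upon which $E$ depends.*

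*Proof.* In a simple model, $\mathbf{C}$ reaches $E$ iff $E$ depends upon $\mathbf{C}$. So, by **Proposition 2**, $E$ depends upon each of its causes.

Let $\mathbf{C}$ be a minimal set upon which $E$ depends in the simple model $\mathcal{M}$. Then $f_E$, as a function of $\mathbf{C}$, is not constant. Since $E$ is two-valued, $f_E$ is surjective. Every member of $\mathbf{C}$ matters to it, since otherwise $E$ would depend upon a smaller set. So $\mathbf{C}$ and $E$, with their actual values and the equation $f_E$, form a simple model $\mathcal{M}_0$ in the domain.

By assumption, some $\mathbf{C}_0 \subseteq \mathbf{C}$ caused $E$ in $\mathcal{M}_0$. Then $E$ depends upon $\mathbf{C}_0$ in $\mathcal{M}_0$, and hence in $\mathcal{M}$. By minimality, $\mathbf{C}_0 = \mathbf{C}$. With relata $\mathbf{C}$ and $E$, the two models have the same diagram. So $\mathbf{C}$ caused $E$ in $\mathcal{M}$, by **Lemma 2**.

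Thus every minimal set upon which $E$ depends is a cause, and every cause includes such a set. The conclusion follows. □

**Proposition 5.** *Supportive causation is invariant on threshold models, and includes production there. It holds in Overdeterminer and fails in Failed Preventer. No invariant theory on the two-valued models agrees with it on all threshold models.*

*Proof.* Every path from $C$ to $E$, and every detour from such a path, lies in the foreground. So supportive causation is determined by the signed diagram. By **Lemma 1**(b), we need only consider a removal which smooths a conduit $V$. If $V$ is childless, it lies on no path from $C$ to $E$ and on no detour, so its removal changes nothing.

Otherwise, we have $P \to V \to Y$. A directed path which neither begins nor ends at $V$ uses both of these edges or neither. So replacing them with $P \to Y$ gives a one-one correspondence between such paths and the paths of the new diagram, and this correspondence preserves whether two paths share an edge. $V$ cannot be the end of a detour, since any path from $C$ to $E$ which contains $V$ uses both of its edges. So corresponding paths agree on clauses (b) and (c).

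For clause (a), let $\chi(X)$ be $1$ or $-1$ according as $X$'s actual value is 1 or 0. An edge $X \to X'$ with sign $\epsilon$ is supportive iff $\epsilon\,\chi(X)\chi(X') = 1$. This quantity for the new edge is the product of the quantities for $P \to V$ and $V \to Y$. The edge $P \to V$ is supportive, since $\phi_V$ is the identity if that edge is positive and negation if it is negative. So the new edge is supportive iff both old edges were. This establishes invariance.

Along a productive path, every variable is deviant, so (b) and (c) hold. Changing each variable, with the next variable's other parents held fixed, changes the next. So the two have the same value if their edge is positive, and different values if it is negative. Thus (a) holds.

Finally, the edge $C \to E$ is supportive in *Overdeterminer*, where both variables are deviant and there are no detours. It is not supportive in *Failed Preventer*, where it is the only path. By **Proposition 3**, no invariant theory on the two-valued models gives both of these verdicts. □
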